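\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{\bf The Optimal Distortion of Strategy-Proof Favorite-Candidate Committee Voting for Social Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the election of $k$ out of $m$ candidates with known locations in a metric space. Each voter names only her favorite candidate, and her utility is her distance to the nearest eliminated candidate. If incentives are ignored, the optimal social utility can be approximated within a factor of $3$. Chen, Li and Wang asked for strategy-proof mechanisms with performance guarantees for general $k$.

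We settle this question for the social utility objective. For all $1\le k<m$, the optimal distortion of randomized strategy-proof mechanisms, in the worst case over metric spaces and numbers of voters, is
\[
\Theta\!\left(\frac{\log(1+k^2/m)}{\log\big(m/(m-k)\big)}\right).
\]
The lower bound assumes only strategy-proofness in expectation, while the matching mechanisms are universally strategy-proof and run in polynomial time. For every $2\le k<m$, deterministic strategy-proof mechanisms have unbounded distortion in general metric spaces.
\end{abstract}

\section{Introduction}

In the spatial model of social choice, voters and candidates are points of a metric space, and a voter likes a candidate more when it is closer to her. The positions of the candidates are often public, whereas those of the voters are not. A \emph{single-candidate vote (scv) mechanism} knows the former and asks each voter for one name. Its \emph{distortion} is the largest factor by which its outcome can be worse than the outcome chosen with full knowledge of the voters' positions.

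Chen, Li and Wang \cite{CLW} studied scv mechanisms that eliminate one candidate. They considered a social cost objective, in which voters want to be near a winner, and a social utility objective, in which voters want to be far from the losers. The second objective is natural when losing does harm to the surroundings. For example, an authority may have to put waste plants in $m-k$ of $m$ towns. Each resident names the town she most wants to be spared, and cares about her distance to the nearest plant.

For both objectives, distortion $3$ is achievable for every committee size $k$, provided that the votes are sincere \cite{CLW}. That paper closes by asking for \emph{strategy-proof} scv mechanisms with performance guarantees for general $k$, and notes that none was known even for $k=2$. We determine the best possible guarantee for social utility, up to a constant factor, for every $m$ and $k$.

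\head{Our Contributions.}

Let $D(m,k)$ be the infimum distortion, for social utility, of randomized strategy-proof scv mechanisms that elect $k$ of $m$ candidates. The worst case is taken over all metric spaces and all numbers of voters.

\begin{theorem}\label{thm:main}
For all $1\le k<m$, we have $D(m,k)=\Theta(\Phi(m,k))$ with absolute constants, where
\[
\Phi(m,k)=\frac{\ln(1+k^2/m)}{\ln\big(m/(m-k)\big)}.
\]
The upper bound is attained by a universally strategy-proof polynomial-time mechanism.
\end{theorem}

Table \ref{tab} spells out the regimes of this formula. The distortion grows linearly with $k$ until it peaks at $\Theta(\sqrt m)$, and it falls to $\Theta(\log m)$ when half of the candidates are eliminated. It is $O(1/\varepsilon)$ when at most $m^{1-\varepsilon}$ candidates are eliminated. Thus the constant guarantees for one winner and for one loser lie at the two ends of a range in which incentives can cost a polynomial factor.

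\begin{table}[htbp]
\centering
\caption{Distortion of strategy-proof scv mechanisms for social utility in general metrics}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Committee size & Deterministic & Randomized (lower bounds: Prop.~\ref{prop:rand})\\
\hline
$2\le k\le\sqrt m$ & unbounded (Prop.~\ref{prop:det}) & $\Theta(k)$ (Thm.~\ref{thm:small})\\
$\sqrt m\le k\le m/2$ & unbounded (Prop.~\ref{prop:det}) & $\Theta\big(\frac mk\log\frac{2k^2}m\big)$ (Thm.~\ref{thm:mid})\\
$m/2<k<m$ & unbounded (Prop.~\ref{prop:det}) & $\Theta\big(\log m/\log\frac m{m-k}\big)$ (Thms.~\ref{thm:mid}, \ref{thm:large})\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:lb} proves the lower bounds. In suitable spaces, strategy-proofness forces the probability of a committee to stay unchanged when votes move among its members. We construct many groups of voters, at different scales, such that merging two groups is almost indistinguishable from deleting one. A strategy-proof mechanism can then serve only a constant number of the groups in expectation.

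Section \ref{sec:ub} gives the mechanisms. The main one runs weighted plurality among random disjoint districts. Since votes within a district are interchangeable, its weight must be justified wherever in the district they fall. We obtain such weights from single-linkage clustering. The key step is a packing argument: the candidates for which these weights are too pessimistic have small local covering numbers, so a lottery that ignores the votes serves their supporters well. Balancing the two mechanisms gives the middle regime.

\head{Related Work.}

Distortion was introduced by Procaccia and Rosenschein \cite{PR}, and its metric version by Anshelevich, Bhardwaj and Postl \cite{ABP}. Feldman, Fiat and Golomb \cite{FFG} study strategy-proof scv mechanisms for a single winner. Anshelevich and Zhu \cite{AZ} use known candidate locations to project voters onto their favorites. Lemma \ref{lem:proj} is the approximate form of this projection argument, as used in \cite{CLW}.

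For committees, Caragiannis, Shah and Voudouris \cite{CSV} study social cost with ranked ballots and unknown locations. Apart from \cite{CLW}, the work closest to ours is that of Auricchio, Ren, Wang and Zhang \cite{ARWZ}. They consider strategy-proof scv mechanisms for social cost, and give bounds for two winners that depend on the number of voters or on the aspect ratio of the candidates. Deriving constraints from voters who are tied between candidates, as in our Lemma \ref{lem:inv}, is an idea from this line of work \cite{FFG,ARWZ}. It is also related to Gibbard's localization property \cite{Gib}.

The utility objective is a form of obnoxious facility location, whose strategic study began with Cheng, Yu and Zhang \cite{CYZ}. Kanellopoulos and Voudouris \cite{KV} treat two obnoxious facilities at candidate locations on a line, with utilities that add up the distances. Voudouris \cite{Vou} studies the distortion of choosing one obnoxious alternative by distributed voting.

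Our lotteries use the random partition of Calinescu, Karloff and Rabani \cite{CKR}, analyzed as in \cite{FRT}, and ball growing \cite{Awe} with the trade-off known from Ramsey partitions \cite{MN}. Partitions at the scale of the $k$-th nearest neighbor appear in \cite{ABN}, and expanders are the standard obstruction to good partitions \cite{Bar}. We prove the versions that we need.

\section{Model}

We follow \cite{CLW}. Let $\Omega=(S,d)$ be a metric space, and let $M\subseteq S$ be a public set of $m$ distinct \emph{candidates}. For a finite set $V$, write $d(x,V)=\min_{v\in V}d(x,v)$. Each voter $i\in N=\{1,\dots,n\}$ has a private location $x_i\in S$ and submits an \emph{action} $a_i\in M$. A location profile $\mathbf x$ is \emph{consistent} with the action profile $\mathbf a$ if each $a_i$ is a candidate nearest to $x_i$. We write $\nu(y)$ for the number of votes for $y$, and $\nu(G)=\sum_{y\in G}\nu(y)$.

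Fix $1\le k<m$ and put $\ell=m-k$. A \emph{committee} is a $k$-element subset of $M$. An scv mechanism $f$ knows $\Omega$, $M$ and $k$, and maps $\mathbf a$ to a possibly random committee $f(\mathbf a)$. In statements about running time, distances between candidates are rational and a random draw counts as one step.

\head{The social utility objective.} A voter at $x$ has utility $u(x,W)=d(x,M\setminus W)$ for committee $W$. Let $SU(W,\mathbf x)=\sum_i u(x_i,W)$ and $OPT(\mathbf x)=\max_W SU(W,\mathbf x)$. The \emph{distortion} of $f$ is the supremum of
\[
\frac{OPT(\mathbf x)}{\E[SU(f(\mathbf a),\mathbf x)]}
\]
over all $\Omega$, all $M$ of size $m$, all $n$, and all consistent pairs $\mathbf x,\mathbf a$. A zero denominator gives infinite distortion.

\head{Strategy-proofness.} A mechanism is \emph{strategy-proof} if, wherever a voter is located in $S$ and whatever the others do, each of her nearest candidates is an action that maximizes her expected utility. It is \emph{universally strategy-proof} if it is a lottery, independent of the votes, over deterministic strategy-proof mechanisms.

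\head{Balls and projection.} For $y\in M$, let $B(y,R)=\{z\in M:d(y,z)<R\}$. Let $r(y)>0$ be the distance from $y$ to its $(k+1)$-st closest candidate, counting $y$ itself as the first. For all $y,z\in M$ and every committee $W$,
\begin{equation}\label{eq:r}
|B(y,r(y))|\le k,\qquad u(y,W)\le r(y),\qquad |r(y)-r(z)|\le d(y,z).
\end{equation}
The \emph{projected utility} of $W$ is $pu(W)=\sum_{a\in M}\nu(a)u(a,W)$.

\begin{lemma}\label{lem:proj}
If $pu(W^*)\le\alpha\,\E[pu(f(\mathbf a))]$ for every election and every committee $W^*$, then $f$ has distortion at most $2\alpha+1$.
\end{lemma}
\begin{proof}
Consistency gives $d(x_i,a_i)\le u(x_i,W)$ for every $W$. Hence $u(a_i,W)\le2u(x_i,W)$ and $u(x_i,W^*)\le u(x_i,W)+u(a_i,W^*)$. Take $W=f(\mathbf a)$, sum over the voters, and take expectations.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Invariance within a Committee}

Call $(\Omega,M)$ \emph{rich} if for every committee $T$ there is a point $x_T\in S$ whose nearest candidates are exactly the members of $T$.

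Every metric on $M$ extends to a finite rich space. Let $\delta$ and $\Lambda$ be the smallest and largest distances between distinct candidates. Add points $x_T$ at distance $\Lambda$ from each other, with $d(x_T,y)=\Lambda$ for $y\in T$ and $d(x_T,y)=\Lambda+\delta$ for $y\in M\setminus T$. All new distances lie in $[\Lambda,\Lambda+\delta]$ and all old ones in $[\delta,\Lambda]$, so the triangle inequality holds. When we specify only a metric on $M$, we use this extension.

\begin{lemma}\label{lem:inv}
Let $f$ be strategy-proof on a rich space, and let $T$ be a committee. Moving votes between members of $T$ does not change $\Prob[f(\mathbf a)=T]$. Consequently, moving votes between two candidates $y$ and $z$ does not change $\Prob[\{y,z\}\subseteq f(\mathbf a)]$.
\end{lemma}
\begin{proof}
Every committee $W\ne T$ omits a member of $T$, so $u(x_T,W)=d(x_T,M)<u(x_T,T)$. The expected utility of a voter at $x_T$ is therefore a strictly increasing function of the probability of $T$. All actions in $T$ are optimal for her, so they give the same probability. Apply this to one voter at a time. For the second claim, sum over all $T\supseteq\{y,z\}$.
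\end{proof}

We first show that randomization is necessary. The case $k=m-1\ge2$ shows that the manipulability of the deterministic single-loser utility mechanism of \cite{CLW} cannot be repaired.

\begin{proposition}\label{prop:det}
For any $2\le k<m$, every deterministic strategy-proof scv mechanism has unbounded distortion.
\end{proposition}
\begin{proof}
Suppose that $f$ has distortion less than an integer $t$. Take $m-1$ candidates at pairwise distance $1$, a candidate $z$ at distance $t^2$ from all of them, and $t+1$ voters.

Let $T_y$ be the outcome when everyone votes for $y$. All voters might be located at $y$, so $y\in T_y$. By Lemma \ref{lem:inv}, if an outcome $T$ contains all the votes, then $T=T_y$ for every $y\in T$. Hence the distinct sets $T_y$ partition $M$. It follows that $m\ge2k$, so there are at least two losers. A voter located at a candidate other than $z$ therefore has utility at most $1$.

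Choose $y\notin T_z$. Place $t$ voters at $y$ and one at $z$, and let $T$ be the outcome. If $z\notin T$, the social utility is at most $t$ and the optimum is at least $t^2$, a contradiction. So $z\in T$. Then $y\notin T$, since otherwise $T=T_z$. Now move the voter at $z$ to another member of $T$. The outcome remains $T$, and its social utility is at most $1$. The optimum is at least $t$, again a contradiction.
\end{proof}

The next bound illustrates how invariance constrains randomized mechanisms. It also shows that a loss linear in $k$ already occurs in Euclidean space.

\begin{proposition}\label{prop:simplex}
If the candidates are the vertices of a regular simplex in Euclidean space and $n=k$, then every strategy-proof scv mechanism has distortion at least $k/(1+\frac{k^3}{2m})$.
\end{proposition}
\begin{proof}
The space is rich, with $x_T$ the centroid of $T$. Let the edges have length $1$, and place the voters at independent uniform vertices. The optimum is $k$, and the social utility is the number $X$ of voters whose vertex is elected.

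Fix voters $i\ne j$. By Lemma \ref{lem:inv}, the probability that $x_i$ and $x_j$ are both elected does not change if $i$ votes for $x_j$. After this change the outcome is independent of $x_i$, so the probability is at most $k/m$. Thus $\E X\le1+\E\binom X2\le1+k^3/(2m)$.
\end{proof}

\subsection{The Tight Lower Bound}

We use the existence of expanders of every order. There are constants $\Delta\ge2$ and $\gamma>0$ such that for every $b\ge2$ some $b$-vertex graph has maximum degree at most $\Delta$, and each of its vertex sets $A$ with $|A|\le b/2$ has at least $\gamma|A|$ neighbors outside $A$. (See \cite{Alon} for large $b$; paths serve for the finitely many other values.) We give these graphs their shortest-path metrics, and put $c=1+1/\gamma$.

\begin{lemma}\label{lem:exp}
Such a graph, with vertex set $V$, has the following properties.
\begin{enumerate}
\item[(i)] For $1\le s<b$, all vertices other than the $s$ closest to a vertex $v$ are at distance at least $\log_{\Delta+1}(s+1)$ from $v$.
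\item[(ii)] If $T\subseteq V$ and $|T|\le b/2$, then $\sum_{y\in T}d(y,V\setminus T)\le c|T|$.
\item[(iii)] For every $T\subsetneq V$, we have $\sum_{y\in T}d(y,V\setminus T)\le b\log_{1+\gamma}\frac b{b-|T|}+cb$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $(\Delta+1)^i$ vertices are within distance $i$ of $v$, which gives (i).

Let $T_i=\{y:d(y,V\setminus T)>i\}$. The sum in (ii) and (iii) equals $\sum_{i\ge0}|T_i|$. The set $T_i$ contains $T_{i+1}$ and all its neighbors. So once $|T_i|\le b/2$, the sizes shrink by a factor of at least $1+\gamma$ in each step. This gives (ii). As long as $|T_i|>b/2$, the complement grows by a factor of at least $1+\gamma$ in each step. There are at most $\log_{1+\gamma}\frac b{b-|T|}$ such steps, which gives (iii).
\end{proof}

\begin{proposition}\label{prop:rand}
For any $1\le k<m$, every randomized strategy-proof scv mechanism has distortion $\Omega(\Phi(m,k))$.
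\end{proposition}
\begin{proof}
Permuting the voters uniformly at random preserves strategy-proofness and does not increase the distortion. So we assume that the distribution of the outcome $W$ depends only on the vote counts. We construct a random profile of voters located at candidates. The distortion is at least $\E[OPT]/\E[SU(W)]$.

\medskip\noindent\emph{Case 1: $k>m/2$.} Let $M$ be an expander, and place a single voter at a uniform vertex. By Lemma \ref{lem:exp}(i), $OPT=\Omega(\log m)$. Let $\mu(T)$ be the probability of $T$ when the vote lies in $T$, which is well defined by Lemma \ref{lem:inv}. The voter's vertex is elected with probability $\frac km\sum_T\mu(T)\le1$. By Lemma \ref{lem:exp}(iii) and $m/\ell>2$,
\[
\E[SU(W)]=\frac1m\sum_T\mu(T)\sum_{y\in T}u(y,T)\le\frac1k\max_T\sum_{y\in T}u(y,T)=O\Big(\log\frac m\ell\Big).
\]
The distortion is thus $\Omega(\log m/\log(m/\ell))=\Omega(\Phi(m,k))$.

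\medskip\noindent\emph{Case 2: $k\le m/2$.} Put $g=\min\{k,\lfloor m/(2k)\rfloor\}$, $K=4g^2$ and $n=K^g$. Split $M$ into layers $M_1,\dots,M_g$, each with at least $2k$ candidates. Layer $M_j$ is an expander with all distances multiplied by $K^{-j}$. Candidates in different layers are at distance $m$.

Make the following choices independently. For each $j\le g$, draw $v_j$ uniformly from $M_j$. For each $j<g$, let $n_j=0$ with probability $1/2$, and otherwise draw $n_j$ uniformly from $\{1,\dots,K^j\}$. Then set $n_g=n-\sum_{j<g}n_j$, which lies in $[n/2,n]$. Place $n_j$ voters at $v_j$ for every $j\le g$.

\smallskip\emph{The optimum.} Let $s=\lfloor k/g\rfloor\ge1$. Some committee contains, for every $j$, the $s$ candidates closest to $v_j$. Since $\E[n_j]\ge K^j/4$, Lemma \ref{lem:exp}(i) gives
\begin{equation}\label{eq:opt}
\E[OPT]\ge\frac g4\log_{\Delta+1}(s+1)=\Omega\Big(g\log\frac{2k}g\Big).
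\end{equation}

\emph{Each served group contributes a constant.} Let $X_j$ be the indicator that $n_j>0$ and $v_j\in W$. Condition on all group sizes, with $n_j>0$, and on all locations except $v_j$. By Lemma \ref{lem:inv}, a committee $T$ meeting $M_j$ has the same probability $\mu(T)$ for all $v_j\in T\cap M_j$. Since $|T\cap M_j|\le|M_j|/2$ and $n_j\le K^j$, Lemma \ref{lem:exp}(ii) bounds the conditional expected utility of group $j$ by
\[
\frac{n_j}{|M_j|}\sum_T\mu(T)\sum_{v\in T\cap M_j}u(v,T)\le\frac c{|M_j|}\sum_T\mu(T)\,|T\cap M_j|.
\]
The right side is $c$ times the conditional probability that $v_j\in W$. Writing $X=\sum_{j<g}X_j$, we obtain
\begin{equation}\label{eq:alg}
\E[SU(W)]\le c\,(\E X+1).
\end{equation}

\emph{Few groups are served.} Fix $i<j<g$. Condition on all locations and on all group sizes other than $n_i,n_j,n_g$. Let $\varphi(\alpha,\beta)$ be the probability that $\{v_i,v_j\}\subseteq W$ when $v_i$ has $\alpha$ votes, $v_j$ has $\beta$ votes, and $v_g$ receives the remainder. Lemma \ref{lem:inv} gives $\varphi(\alpha,\beta)=\varphi(0,\alpha+\beta)$. For $1\le\alpha\le K^i$, shifting the range $\{1,\dots,K^j\}$ by $\alpha$ replaces at most a $1/K$ fraction of it. Hence
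\[
K^{-j}\sum_{\beta=1}^{K^j}\varphi(\alpha,\beta)\le K^{-j}\sum_{\beta=1}^{K^j}\varphi(0,\beta)+\frac1K .
\]
Average over $\alpha$ and remove the conditioning. As $n_i>0$ and $n_i=0$ are equally likely,
\[
\E[X_iX_j]\le\Prob[n_i=0,\ v_i\in W,\ X_j=1]+\frac1K .
\]
Given $n_i=0$, the point $v_i$ is uniform in $M_i$ and independent of $(W,X_j)$. So the last probability is at most $\E[X_j\,|W\cap M_i|]/(2k)$. Summing over all pairs, and using $\sum_i|W\cap M_i|\le k$, we get
\[
(\E X)^2\le\E[X^2]=\E X+2\sum_{i<j<g}\E[X_iX_j]\le2\,\E X+\frac{g^2}K .
\]
Thus $\E X\le3$. By (\ref{eq:opt}) and (\ref{eq:alg}), the distortion is $\Omega(g\log(2k/g))$.

Finally, $\Phi(m,k)\le\frac mk\ln(1+k^2/m)\le k$. If $k\le\sqrt m$, then $g\ge k/4$. Otherwise $\frac m{4k}\le g\le\frac m{2k}$. In both cases $g\log(2k/g)=\Omega(\Phi(m,k))$.
\end{proof}

\section{Mechanisms for Maximum Social Utility}\label{sec:ub}

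\subsection{District Rules}

A \emph{district rule} is specified by disjoint sets $G_1,\dots,G_t\subseteq M$, positive weights $w_1,\dots,w_t$, and committees $W_j\subseteq G_j$. It elects $W_j$ for the smallest index $j$ that maximizes $w_j\nu(G_j)$. Electing a fixed committee is the case $t=1$.

\begin{lemma}\label{lem:district}
Every district rule is strategy-proof.
\end{lemma}
\begin{proof}
Let $a$ be a nearest candidate of a voter at $x$. Every committee that omits $a$ gives her utility $d(x,a)$, the least possible. If $a$ lies in no district, she is indifferent among all outcomes. If $a\in G_j$, only $W_j$ can give her more. Voting for $a$ maximizes the score of $G_j$ and minimizes all other scores. So if any action of hers makes $G_j$ win, voting for $a$ does too.
\end{proof}

For $k=1$, the district rule with districts $\{y\}$ and weights $r(y)$ maximizes $pu$, so it has distortion at most $3$. Hence the range of $k$ in Proposition \ref{prop:det} cannot be enlarged.

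All mechanisms below draw a district rule without looking at the votes, and are therefore universally strategy-proof. Their polynomial running times are immediate from the constructions.

To \emph{pack} disjoint sets, each of size at most $k$, we repeatedly merge two whose union has size at most $k$. The resulting sets are called \emph{bins}. All bins but at most one have more than $k/2$ elements. So sets of total size $s$ are packed into at most $\lceil2s/k\rceil$ bins.

\subsection{Leader-Plurality Mechanism}

For $t\ge0$, a \emph{$t$-cluster} is a connected component of the graph on $M$ that joins candidates at distance at most $t$. Call $C\subseteq M$ \emph{small} if its diameter is less than $r(y)/8$ for every $y\in C$. Singletons are small, subsets of small sets are small, and $M$ is not small.

The \emph{level} $h(y)>0$ of a candidate $y$ is the least $t$ for which its $t$-cluster is not small. Its \emph{atom} $A(y)$ is its $t$-cluster for $t$ just below $h(y)$. All members of $A(y)$ have the same level and the same atom, so the atoms partition $M$. An atom is small, and so has at most $k$ members by (\ref{eq:r}). Since $B(y,h(y))\subseteq A(y)$,
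\begin{equation}\label{eq:atom}
A(y)\subseteq W\quad\Longrightarrow\quad u(y,W)\ge h(y).
\end{equation}

The following quantity links this mechanism with the next one. For $a\in M$, let
\[
\sigma(a,R)=\sum_{y\in B(a,R):\ h(y)\le h(a)}h(y).
\]

\begin{lemma}\label{lem:path}
If $0<R\le r(a)/17$, then $\sigma(a,R)\ge R$.
\end{lemma}
\begin{proof}
Draw an arc from $y$ to $z$ whenever $d(y,z)\le h(y)$. In that case $z$ lies in the $h(y)$-cluster of $y$, which is not small, so $h(z)\le h(y)$. Let $y^*$ have minimum level among the candidates reachable from $a$. All candidates reachable from $y^*$ have level $h(y^*)$, so they form the whole $h(y^*)$-cluster of $y^*$. This cluster is not small.

On the other hand, $B(a,R)$ is small: its diameter is less than $2R$, and its members $y$ satisfy $r(y)>r(a)-R\ge16R$. So some simple directed path $a=y_0,y_1,\dots,y_t$ leaves $B(a,R)$ for the first time at $y_t$. Then
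\[
R\le d(a,y_t)\le\sum_{i<t}h(y_i)\le\sigma(a,R).\qedhere
\]
\end{proof}

A district will consist of a territory, which collects nearby votes, and a base, which supplies enough candidates to fill a committee. The \emph{territory} $Q(y)$ of $y\in M$ is the union of the atoms of level at least $h(y)$ that are contained in $B(y,r(y)/2)$.

\begin{lemma}\label{lem:terr}
Each territory has at most $k$ members, and each $a\in M$ lies in $Q(y)$ for at most $k$ candidates $y$. If $y\in B(a,r(a)/4)$ and $h(y)\le h(a)$, then $a\in Q(y)$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:r}). If $a\in Q(y)$, then $2d(a,y)<r(y)\le r(a)+d(a,y)$. So $y\in B(a,r(a))$, which gives the second claim. For the third, every $z\in A(a)$ satisfies $d(z,y)<r(a)/8+r(a)/4=\frac38r(a)<r(y)/2$.
\end{proof}

List the atoms in nonincreasing order of level. Cut the list into consecutive \emph{batches} $F_0,F_1,\dots$, closing each batch as soon as it holds at least $k$ candidates. Every batch has fewer than $2k$ candidates. Only the last can have fewer than $k$, and $|F_0|\ge k$. Let $h_0$ be the lowest level in $F_0$.

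For $y\in F_j$, define its \emph{base} $F(y)=F_{\max\{j-1,0\}}$ and its \emph{weight} $w(y)=\min\{h(y),h_0\}$. Then $|F(y)|\ge k$, and every member of $F(y)\cup Q(y)$ has level at least $w(y)$. Each batch is the base of fewer than $4k$ candidates.

\head{Mechanism 1 \textnormal{\textsc{(Leader-Plurality)}}.} With probability $1/2$, pack the atoms of $F_0$, choose a bin uniformly, and elect a fixed committee containing it. Otherwise proceed as follows.
\begin{enumerate}
\item Independently for each batch, choose at most one \emph{leader} among the candidates having that base. Each of them is chosen with probability $p=1/(12k)$. If there is no leader at all, elect a fixed committee and stop.
\item The district $G_y$ of a leader $y$ consists of $F(y)$ and those atoms of $Q(y)$ that lie in neither the base nor the territory of any other leader.
\item For each leader $y$, pack the atoms of $G_y$, choose a bin uniformly, and extend it in a fixed way to a committee $W_y\subseteq G_y$.
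\item Run the district rule with districts $G_y$, weights $w(y)$ and committees $W_y$, indexed by a fixed order of $M$.
\end{enumerate}

Distinct leaders have distinct bases, so the districts are disjoint. Each district is a union of atoms with $k\le|G_y|<3k$. Hence Step 3 is feasible and uses at most six bins.

\begin{lemma}\label{lem:leader}
Let $W$ be the outcome of \textsc{Leader-Plurality}. For any committee $W^*$, with $\rho_a=u(a,W^*)$,
\[
\E[pu(W)]\ge\frac1{288k}\sum_{a\in M}\nu(a)\,\sigma(a,\rho_a/4).
\]
\end{lemma}
\begin{proof}
The first branch uses at most four bins. By (\ref{eq:atom}), it gives each $a\in F_0$ expected utility at least $h(a)/4$. This is at least $\sigma(a,\rho_a/4)/(4k)$, because $|B(a,\rho_a/4)|\le k$.

In the second branch, let $V$ be the largest score $w(y)\nu(G_y)$ of a leader, with $V=0$ if there is none. The winning district does not depend on Step 3, and each of its atoms is elected with probability at least $1/6$. By (\ref{eq:atom}), this branch has expected projected utility at least $\E V/6$.

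Fix $y\in W^*$ and $a\in Q(y)$. Call $y'\ne y$ a \emph{rival} if $y'\in W^*$, or $a\in Q(y')$, or $a\in F(y')$. There are at most $k+k+4k=6k$ rivals. Given that $y$ is a leader, each rival is a leader with probability at most $p$. Let $I_{y,a}$ be the indicator that $y$ is a leader and no rival is. Then
\[
\E I_{y,a}\ge p\,(1-6kp)=\frac1{24k}.
\]
If $I_{y,a}=1$, then $a\in G_y$ and $y$ is the only leader in $W^*$. Consequently,
\[
V\ge\sum_{y\in W^*}w(y)\sum_{a\in Q(y)}\nu(a)I_{y,a},
\qquad\text{and so}\qquad
\E V\ge\frac1{24k}\sum_{a\in M}\nu(a)\sum_{y\in W^*:\,a\in Q(y)}w(y).
\]
Let $a\notin F_0$, and let $y$ contribute to $\sigma(a,\rho_a/4)$. Then $y\in W^*$ since $d(a,y)<\rho_a$. Also $a\in Q(y)$ by Lemma \ref{lem:terr}, since $\rho_a\le r(a)$. Finally $w(y)=h(y)$, since $h(y)\le h(a)\le h_0$. Thus the last inner sum is at least $\sigma(a,\rho_a/4)$ for every $a\notin F_0$. Averaging the two branches proves the lemma.
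\end{proof}

\begin{theorem}\label{thm:small}
For all $1\le k<m$, \textsc{Leader-Plurality} is a universally strategy-proof, polynomial-time scv mechanism with distortion $O(k)$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:path} gives $\sigma(a,\rho_a/4)\ge\sigma(a,\rho_a/17)\ge\rho_a/17$. By Lemma \ref{lem:leader}, $pu(W^*)\le17\cdot288k\cdot\E[pu(W)]$. Now apply Lemma \ref{lem:proj}.
\end{proof}

\subsection{Random-Cell Mechanism}

Lemma \ref{lem:leader} gives more than Theorem \ref{thm:small} wherever $\sigma(a,R)$ is much larger than $R$. We now show that the remaining candidates are locally covered by few balls.

Fix a real parameter $q\ge1$. A \emph{scale} is an integer power of $2$ in $(\delta/64,\Lambda]$, where $\delta$ and $\Lambda$ are again the extreme distances between distinct candidates. For a scale $R$, call $a\in M$ \emph{$R$-thin} if
\[
R\le r(a)/32\qquad\text{and}\qquad\sigma(a,8R)\le qR.
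\]
Let $Z_R$ be a maximal set of $R$-thin candidates with pairwise distances at least $R$. Its members are the \emph{centers} of scale $R$.

\begin{lemma}\label{lem:pack}
For every $a\in M$ and every scale $R$, we have $|Z_R\cap B(a,3R)|\le2q$.
\end{lemma}
\begin{proof}
Let $Z=Z_R\cap B(a,3R)$ be nonempty, and let $z^*\in Z$ have the highest level. The balls $B(z,R/2)$, $z\in Z$, are disjoint and contained in $B(z^*,8R)$. By the choice of $z^*$, every term of $\sigma(z,R/2)$ is also a term of $\sigma(z^*,8R)$. By Lemma \ref{lem:path},
\[
|Z|\cdot\frac R2\le\sum_{z\in Z}\sigma(z,R/2)\le\sigma(z^*,8R)\le qR.\qedhere
\]
\end{proof}

\head{Mechanism 2 \textnormal{\textsc{(Random-Cell)}}.} Process the scales in decreasing order. For each scale $R$, independently draw $\theta_R$ uniformly from $[3R/2,5R/2]$ and a uniform ordering of $Z_R$. In this order, each center $z$ forms a \emph{cell} from the candidates of $B(z,\theta_R)$ that are not yet in a cell. Candidates left at the end form singleton cells. Pack the cells, choose a bin uniformly, and elect a fixed committee containing it.

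\medskip
Since $\theta_R\le r(z)$ for $z\in Z_R$, every cell has at most $k$ members. There are at most $\lceil2m/k\rceil\le3m/k$ bins.

\begin{lemma}\label{lem:cell}
Let $W$ be the outcome of \textsc{Random-Cell}, and put $\eta=1+\ln(2q)$. If $a$ is $R$-thin, then $\E[u(a,W)]\ge kR/(48m\eta)$.
\end{lemma}
\begin{proof}
Let $t=R/(8\eta)$. Say that a center $z$ of scale $R'$ \emph{reaches} if $d(a,z)<\theta_{R'}+t$, and \emph{covers} if $d(a,z)\le\theta_{R'}-t$. A center that does not reach takes no member of $B(a,t)$. So if the first center that reaches also covers, then $B(a,t)$ lies in its cell. By maximality, $Z_R$ has a member at distance less than $R$ from $a$, and this center reaches. Hence the first center that reaches has some scale $R'\ge R$.

Fix $R'\ge R$. Only the centers in $Z_{R'}\cap B(a,3R')$ can reach at this scale. By Lemma \ref{lem:pack} there are at most $2q$ of them, say $z_1,z_2,\dots$ in nondecreasing order of distance from $a$. Suppose that $z_j$ is the first to reach but does not cover. Then $|\theta_{R'}-d(a,z_j)|<t$, which has probability at most $2t/R'$. Moreover, $z_j$ precedes $z_1,\dots,z_{j-1}$, since these also reach. This event has probability $1/j$ and is independent of $\theta_{R'}$. The total probability of failure is thus at most
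\[
\sum_{R'\ge R}\ \sum_{1\le j\le2q}\frac{2t}{jR'}\le\frac{4t\eta}R=\frac12 .
\]
Any given cell is in the chosen bin with probability at least $k/(3m)$. So with probability at least $k/(6m)$ we have $B(a,t)\subseteq W$, and then $u(a,W)\ge t$.
\end{proof}

\begin{theorem}\label{thm:mid}
Let $\sqrt m\le k<m$ and $q=k^2/m$. Running \textsc{Leader-Plurality} or \textsc{Random-Cell} with probability $1/2$ each is a universally strategy-proof, polynomial-time scv mechanism with distortion $O\big(\frac mk\log\frac{2k^2}m\big)$.
\end{theorem}
\begin{proof}
Let $W_1$ and $W_2$ be the outcomes of the two mechanisms. Fix a committee $W^*$ and put $\rho_a=u(a,W^*)$. For each $a$ with $\rho_a>0$, we have $\delta\le\rho_a\le r(a)\le\Lambda$. So there is a scale $R\in(\rho_a/64,\rho_a/32]$, and it satisfies $R\le r(a)/32$.

If $a$ is $R$-thin, Lemma \ref{lem:cell} gives $\rho_a\le64\cdot48\,\frac{m\eta}k\,\E[u(a,W_2)]$. Otherwise $\sigma(a,\rho_a/4)\ge\sigma(a,8R)>qR>q\rho_a/64$. Summing over the votes and applying Lemma \ref{lem:leader}, we obtain
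\[
pu(W^*)\le64\cdot288\,\frac kq\,\E[pu(W_1)]+64\cdot48\,\frac{m\eta}k\,\E[pu(W_2)].
\]
Here $k/q=m/k$ and $\eta=O(\log(2k^2/m))$. The claim follows from Lemma \ref{lem:proj}.
\end{proof}

\subsection{Mechanism for Few Losers}

Now suppose that $\ell=m-k\le m/9$. Put
\[
r_0=\min_{y\in M}r(y),\qquad\lambda=\frac m{3\ell},\qquad J=\Big\lceil\frac{\ln m}{\ln\lambda}\Big\rceil .
\]
Since $\lambda\ge\sqrt{m/\ell}\ge3$, we have $J=O(\log m/\log(m/\ell))$.

\begin{lemma}\label{lem:two}
One can find in polynomial time two $\ell$-element sets $L_1,L_2\subseteq M$ such that $d(y,z)\ge r_0/(2J)$ for all $y\in L_1$ and $z\in L_2$.
\end{lemma}
\begin{proof}
Suppose that some $z\in M$ has $\ell$ candidates within distance $r_0/2$. Take them as $L_1$. Let $L_2$ be the $\ell$ candidates farthest from $z$. These are at distance at least $r(z)\ge r_0$ from $z$, so we are done.

Otherwise, put $\varepsilon=r_0/(2J)$ and repeat the following until no candidate remains. Pick a remaining candidate $z$, and let $U_i$ be the set of remaining candidates at distance at most $i\varepsilon$ from it. We have $|U_0|=1$ and $|U_J|<\ell<\lambda^J$. So $|U_{i+1}|\le\lambda|U_i|$ for some $i<J$. Record $U_i$ as a \emph{core}, and delete $U_{i+1}$.

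Distinct cores are at distance more than $\varepsilon$. Each has fewer than $\ell$ members, and together they have at least $m/\lambda=3\ell$. Collect whole cores until they hold at least $\ell$ candidates. They then hold fewer than $2\ell$, so the other cores hold more than $\ell$. Take $L_1$ from the collected cores and $L_2$ from the others.
\end{proof}

\head{Mechanism 3 \textnormal{\textsc{(Three-Sets)}}.} Let $y_0$ satisfy $r(y_0)=r_0$, and let $L_0$ be the $\ell$ candidates closest to $y_0$. Take $L_1,L_2$ from Lemma \ref{lem:two}. Eliminate one of $L_0,L_1,L_2$, chosen uniformly.

\begin{theorem}\label{thm:large}
For $8m/9\le k<m$, \textsc{Three-Sets} is a universally strategy-proof, polynomial-time scv mechanism with distortion $O\big(\log m/\log\frac m{m-k}\big)$.
\end{theorem}
\begin{proof}
As $\ell\le k+1$, each $y\in L_0$ is within distance $r_0$ of $y_0$, so $r(y)\le2r_0$. For any $a\in M$ and any committee $W^*$, (\ref{eq:r}) and Lemma \ref{lem:two} give
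\[
u(a,W^*)\le r(a)\le d(a,L_0)+2r_0\le d(a,L_0)+4J\big(d(a,L_1)+d(a,L_2)\big).
\]
The right side is at most $12J$ times the expected utility at $a$. By Lemma \ref{lem:proj}, the distortion is at most $24J+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:rand}. For $k<8m/9$ we have $\ln\frac m{m-k}=\Theta(k/m)$. In this range, $\Phi(m,k)=\Theta(k)$ if $k\le\sqrt m$, and $\Phi(m,k)=\Theta(\frac mk\log\frac{2k^2}m)$ otherwise. Theorems \ref{thm:small} and \ref{thm:mid} match these values. For $k\ge8m/9$ we have $\ln(1+k^2/m)=\Theta(\log m)$, and Theorem \ref{thm:large} applies.
\end{proof}

\section{Concluding Remarks}

We have determined, up to a constant factor, how much social utility a strategy-proof scv mechanism can guarantee in general metric spaces for every committee size. Sincere favorite-candidate votes allow distortion $3$, so the growth of $D(m,k)$ is the price of incentives under this ballot format. Lotteries over weighted plurality rules on disjoint districts already achieve the optimal order. In particular, universal strategy-proofness costs at most a constant factor more than strategy-proofness in expectation.

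\paragraph{Future direction.} Our results concern social utility and do not address the social cost version of the question in \cite{CLW}. Within social utility, three questions remain. First, the tight lower bound uses rich spaces, so better guarantees may be possible on the line or in the plane. Second, it uses $(4g^2)^g$ voters, where $g$ can be of order $\sqrt m$, and we do not know the optimal distortion as a function of $n$ as well. Third, Lemma \ref{lem:inv} is especially restrictive because a ballot holds only one name. It would be interesting to know whether strategy-proof mechanisms with ranked ballots can avoid the polynomial loss.

\begin{thebibliography}{99}
\small
\bibitem{ABN} I.~Abraham, Y.~Bartal and O.~Neiman. Local embeddings of metric spaces. In \emph{STOC}, 2007.
\bibitem{Alon} N.~Alon. Explicit expanders of every degree and size. \emph{Combinatorica} 41, 2021.
\bibitem{ABP} E.~Anshelevich, O.~Bhardwaj and J.~Postl. Approximating optimal social choice under metric preferences. In \emph{AAAI}, 2015.
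\bibitem{AZ} E.~Anshelevich and W.~Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. In \emph{WINE}, 2018.
\bibitem{ARWZ} G.~Auricchio, Z.~Ren, Z.~Wang and J.~Zhang. On the distortion of multi-winner election using single-candidate ballots. arXiv:2205.09386.
\bibitem{Awe} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM} 32(4), 1985.
\bibitem{Bar} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{CKR} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{CSV} I.~Caragiannis, N.~Shah and A.~A.~Voudouris. The metric distortion of multiwinner voting. arXiv:2201.13332, 2022.
\bibitem{CLW} X.~Chen, M.~Li and C.~Wang. Favorite-candidate voting for eliminating the least popular candidate in metric spaces. arXiv:1911.12109, 2019.
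\bibitem{CYZ} Y.~Cheng, W.~Yu and G.~Zhang. Mechanisms for obnoxious facility game on a path. In \emph{COCOA}, 2011.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences} 69(3), 2004.
\bibitem{FFG} M.~Feldman, A.~Fiat and I.~Golomb. On voting and facility location. In \emph{EC}, 2016. arXiv:1512.05868.
\bibitem{Gib} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45(3), 1977.
\bibitem{KV} P.~Kanellopoulos and A.~A.~Voudouris. Constrained truthful obnoxious two-facility location with optional preferences. \emph{Algorithmica} 88:42, 2026.
\bibitem{MN} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{Journal of the European Mathematical Society} 9(2), 2007.
\bibitem{PR} A.~D.~Procaccia and J.~S.~Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents}, 2006.
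\bibitem{Vou} A.~A.~Voudouris. Metric distortion of obnoxious distributed voting. arXiv:2412.11492, 2024.
\end{thebibliography}

\end{document}
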